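# Matrix Completion with Graph Information: A Short Convergence Proof by Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the recovery guarantee of Wang, Yang, Wang, Gao and Liao for GSGD, a preconditioned projected gradient method that completes a low-rank matrix with the help of two similarity graphs. Their analysis (1) constructs an optimal alignment of each iterate with the ground truth, (2) expands a squared error into eleven separately estimated pieces, and (3) imports five lemmas from the matrix recovery literature. We give a proof that needs none of these. The linearized search direction has only the eigenvalues 0, 1 and 2. An explicit change of factorization damps the first eigenspace, and one Cauchy–Schwarz inequality contracts the other two. Beyond elementary linear algebra, we quote only two general tail bounds for random matrices. The theorem is obtained in full, with contraction factor $1-\eta/2$ and under slightly weaker hypotheses.

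## 1. Introduction

Matrix completion asks for a rank-$r$ matrix $X_\star\in\mathbb R^{m\times n}$ given a random subset of its entries. Factorization methods write the unknown as $WH^\top$ and improve the two factors iteratively. When graphs on the rows and columns are available, they can be used to steer this iteration.

Wang et al. (2025) designed such a method, Graph regularized Scaled Gradient Descent (GSGD). Their main result, Theorem 4, says that it converges linearly from a spectral starting point, at a rate that does not depend on the condition number of $X_\star$.

The difficulty is that the factors are determined only up to $(W,H)\mapsto(WQ,HQ^{-\top})$. The usual remedy is to choose the best $Q$ at each step. Without graphs, the optimality condition for $Q$ gives the main cross term of the squared error a favorable sign. The graph matrices do not commute with the projections in that term, so this argument does not carry over directly.

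We do not optimize over $Q$, and we do not expand the squared error. The contributions are as follows.

1. **Geometrically,** we update $Q$ by an explicit formula. Up to a small remainder, every step then becomes a convex combination of the identity and one fixed linear map. That this map contracts reduces to an inequality for a cubic polynomial.

2. **Probabilistically,** the sampling error in a step is estimated once, as a sum of three terms. All three are bounded through the same formula for the rows of an entrywise product.

3. **Quantitatively,** nothing is lost. The step size range is slightly wider, and the logarithmic term in the sampling condition is smaller by a factor of order $r\kappa^2$.

Section 2 recalls the algorithm. Section 3 states the guarantees and deduces the main theorem, and Section 4 concludes. The supplemental material contains all remaining proofs.

### 1.1. Relevant Literature

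#### 1.1.1. Nonconvex Optimization Based Matrix Completion

Gradient descent with row clipping was analyzed by Chen and Wainwright (2015) and Zheng and Lafferty (2016). Tong et al. (2021) obtained a rate free of the condition number for ScaledGD, whose update goes back to Mishra et al. (2012). From Tong et al. we take the scaled error, the idea behind the projection estimate, the three-term splitting of the sampling error, and the rank-$2r$ argument for the starting point.

The closest earlier simplification is due to Xu et al. (2024), who treat ScaledGD under deterministic sampling through curvature and smoothness inequalities. Their proof has no graph matrices, retains the optimal alignment, and requires $\eta\le0.145$. Cai et al. (2026) and Li and Huang (2026) improve sample bounds for other algorithms or measurement models.

Several of our ingredients are known. The eigenvalues 1 and 2 appear in Dong et al. (2022, Proposition 3.1 and Remark 3.2), and our zero eigenspace is the vertical space of their quotient geometry. Inequality (13) below is a form of Chen and Li (2019, Lemma 8). Row-wise concentration is standard in alternating minimization (Jain et al. 2013). It is paired with a spectral gap by Bhojanapalli and Jain (2014) and Xu et al. (2024). Viewing a short step as an average of the identity and a long step is the classical Krasnosel'skii–Mann device.

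#### 1.1.2. Matrix Completion with Graph Information

Rao et al. (2015) and Dong et al. (2021) use the graphs through a Laplacian penalty. GSGD, the definitions below, and the theorem we reprove belong to Wang et al. (2025). We know of no proof other than theirs, and our comparisons refer to its arXiv version. What is new here is the explicit realignment, together with the contraction argument it permits in the graph-weighted norm.

### 1.2. Notation

The spectral, Frobenius and largest row norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$. Rows and columns are $A_{i:}$ and $A_{:j}$, and $\circ$ is the entrywise product. We write $\vee$ and $\wedge$ for maximum and minimum, and set $N=m\vee n$ and $d=m\wedge n$. The symbol $\lesssim$ hides an absolute constant.

Let $X_\star=U\Sigma V^\top$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and $\kappa=\sigma_1/\sigma_r$. A pair $F=(W,H)$ is identified with the $(m+n)\times r$ matrix that stacks its members. Put
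$$F_\star=(U\Sigma^{1/2},V\Sigma^{1/2}),\qquad F\cdot Q=(WQ,HQ^{-\top})\quad\text{for }Q\in\mathrm{GL}(r).$$

## 2. Algorithm

Each entry of $X_\star$ is observed independently with probability $p$. The operator $\mathcal P_\Omega$ sets the unobserved entries to zero. The row and column graphs have Laplacians $\widetilde L_W$ and $\widetilde L_H$ (degree matrix minus adjacency matrix).

### 2.1. Update Rules

For $\lambda\ge0$ and $0\le\beta\le1$, set $\alpha=1+\beta$ and
$$\mathcal A=(I+\lambda\widetilde L_W)^{-1},\quad \mathcal B=(I+\lambda\widetilde L_H)^{-1},\quad L_W=\alpha I-\beta\mathcal A,\quad L_H=\alpha I-\beta\mathcal B.$$
Let $L=\operatorname{diag}(L_W,L_H)$ and $\|Z\|_L=\|L^{1/2}Z\|_F$. Since $0\preceq\mathcal A,\mathcal B\preceq I$, we have
$$I\preceq L\preceq\alpha I,\qquad \|Z\|_F\le\|Z\|_L\le\sqrt2\,\|Z\|_F.\tag{1}$$
With $E=WH^\top-X_\star$, the gradient step is
$$\mathcal T(F)=\Big(W-\tfrac\eta p L_W\mathcal P_\Omega(E)H(H^\top H)^{-1},\ \ H-\tfrac\eta p L_H\mathcal P_\Omega(E)^\top W(W^\top W)^{-1}\Big).$$

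### 2.2. Graph Incoherence and Projection Operator

**Definition 1 (Graph incoherence).** The matrix $X_\star$ is $\mu$-graph incoherent if $\|L_W^{1/2}U\|_{2,\infty}\le\sqrt{\mu r/m}$ and $\|L_H^{1/2}V\|_{2,\infty}\le\sqrt{\mu r/n}$.

**Definition 2 (Graph-aware distance).** Set
$$e(F)=\|(F-F_\star)\Sigma^{1/2}\|_L,\qquad \operatorname{dist}(F,F_\star)=\inf_{Q\in\mathrm{GL}(r)}e(F\cdot Q).$$

Let $\widetilde F=(\widetilde W,\widetilde H)$ have factors of rank $r$. Its projection $\mathcal P_B(\widetilde F)$ is the pair $(W,H)$ minimizing
$$\|L_W^{1/2}(W-\widetilde W)(\widetilde H^\top\widetilde H)^{1/2}\|_F^2+\|L_H^{1/2}(H-\widetilde H)(\widetilde W^\top\widetilde W)^{1/2}\|_F^2$$
subject to
$$\sqrt m\,\|L_W^{1/2}W(\widetilde H^\top\widetilde H)^{1/2}\|_{2,\infty}\vee\sqrt n\,\|L_H^{1/2}H(\widetilde W^\top\widetilde W)^{1/2}\|_{2,\infty}\le B.$$

**Proposition 1.** *The projection multiplies row $i$ of $L_W^{1/2}\widetilde W$ and row $j$ of $L_H^{1/2}\widetilde H$ by*
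$$1\wedge\frac{B}{\sqrt m\,\|(L_W^{1/2}\widetilde W\widetilde H^\top J_H)_{i:}\|}\qquad\text{and}\qquad 1\wedge\frac{B}{\sqrt n\,\|(L_H^{1/2}\widetilde H\widetilde W^\top J_W)_{j:}\|},\tag{2}$$
*respectively, where $J_W=I$, $J_H=I$ and $B/0=\infty$.*

The closed form printed by Wang et al. is (2) with $J_W=L_W^{1/2}$ and $J_H=L_H^{1/2}$, which is a slightly different map. Our proof covers both, so $\mathcal P_B$ may denote either one.

### 2.3. Graph Spectral Initialization

Let $U_0\Sigma_0V_0^\top$ be the top-$r$ SVD of $p^{-1}\mathcal A\mathcal P_\Omega(X_\star)\mathcal B$, and let $\widetilde F_0=(U_0\Sigma_0^{1/2},V_0\Sigma_0^{1/2})$.

> **Algorithm 1 (GSGD).** Start from $F_0=\mathcal P_B(\widetilde F_0)$ and iterate $F_{t+1}=\mathcal P_B(\mathcal T(F_t))$. The estimate given by $F_t=(W_t,H_t)$ is $W_tH_t^\top$.

Both maps commute with a change of factorization:
$$\mathcal T(F\cdot Q)=\mathcal T(F)\cdot Q,\qquad \mathcal P_B(F\cdot Q)=\mathcal P_B(F)\cdot Q.\tag{3}$$
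The first identity follows by substitution. The second holds because the multipliers (2) depend only on the product of the factors.

## 3. Theoretical Analysis

**Definition 3 (Graph quality).** The graphs are $\psi$-smooth on $X_\star$ if $\|\mathcal AX_\star\mathcal B-X_\star\|\le\sigma_1\sqrt{\psi r/d}$.

From now on, $X_\star$ is $\mu$-graph incoherent, the graphs are $\psi$-smooth on it, and
$$0\le\beta\le1,\qquad 0<\eta\le\frac{3}{4\alpha},\qquad B=C_B\sqrt{\alpha\mu r}\,\sigma_1\ \text{ for a constant }C_B\ge1.02,\tag{4}$$
$$pd\ge C\big(\mu^2r^2\kappa^4\vee\mu r\log N\big),\qquad d\ge C\psi r^2\kappa^2.\tag{5}$$
Here $C$ is a sufficiently large absolute multiple of $C_B^4$.

Fix $\epsilon=10^{-5}$. Define $D_{ij}=p^{-1}\mathbf 1\{(i,j)\text{ is observed}\}-1$, so that $p^{-1}\mathcal P_\Omega(X)=X+D\circ X$. Randomness enters only through the next lemma.

**Lemma 1 (Sampling event).** *With probability at least $1-5N^{-10}$, the following event $\mathcal E$ occurs:*

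- (a) $\|D\|\le\epsilon\sqrt{mn}\,\sigma_r^2/B^2$;
- (b) $\|V^\top\operatorname{diag}(D_{i:})V\|\le\epsilon$ *and* $\|U^\top\operatorname{diag}(D_{:j})U\|\le\epsilon$ *for all* $i,j$;
- (c) $\|D\circ X_\star\|\le\epsilon\sigma_r/(10\sqrt r)$.

The next three statements concern the projection, the gradient step and the starting point.

**Theorem 1 (Projection).** *If $e(\widetilde F)\le0.01\sigma_r$, then $F=(W,H)=\mathcal P_B(\widetilde F)$ satisfies $e(F)\le e(\widetilde F)$ and*
$$\sqrt m\,\|W\Sigma^{1/2}\|_{2,\infty}\vee\sqrt n\,\|H\Sigma^{1/2}\|_{2,\infty}\le2B.\tag{6}$$

**Theorem 2 (Contraction).** *On $\mathcal E$, let $F=(W,H)$ satisfy $e(F)\le\epsilon\sigma_r$ and (6). Then $\|WH^\top-X_\star\|_F\le1.5\,e(F)$, and some $Q\in\mathrm{GL}(r)$ satisfies*
$$e(\mathcal T(F)\cdot Q)\le(1-\eta/2)\,e(F).$$

**Theorem 3 (Initialization).** *On $\mathcal E$, some $Q\in\mathrm{GL}(r)$ satisfies $e(\widetilde F_0\cdot Q)\le\epsilon\sigma_r$.*

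Together they give the main theorem.

**Theorem 4.** *Let $X_\star$ be $\mu$-graph incoherent, let the graphs be $\psi$-smooth on it, and assume (4) and (5). With probability at least $1-5N^{-10}$, Algorithm 1 is well defined and, for all $t\ge0$,*
$$\operatorname{dist}(F_t,F_\star)\le(1-\gamma\eta)^t\,0.02(1+\beta)\sigma_r,\qquad \|W_tH_t^\top-X_\star\|_F\le(1-\gamma\eta)^t\,0.03(1+\beta)\sigma_r,$$
*where $\gamma=1/2$.*

*Proof.* Work on $\mathcal E$. We construct pairs $F_t'=F_t\cdot Q_t$ that satisfy (6) and $e(F_t')\le(1-\eta/2)^t\epsilon\sigma_r$.

Take $F_0'=\mathcal P_B(\widetilde F_0\cdot Q)$ with $Q$ from Theorem 3. Given $F_t'$, take $F_{t+1}'=\mathcal P_B(\mathcal T(F_t')\cdot Q)$ with $Q$ from Theorem 2. In both cases Theorem 1 gives the two required bounds, and (3) shows that the new pair has the required form.

A pair with $e<\sigma_r$ has factors of rank $r$, so every step is defined. Finally, $\operatorname{dist}(F_t,F_\star)\le e(F_t')$ and $\|W_tH_t^\top-X_\star\|_F\le1.5\,e(F_t')$. ∎

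**Remark 1 (The original theorem follows).** Wang et al. assert these bounds for some constant $\gamma\in(0,1)$. They assume $0<\beta\le1$, a constant $C_B\ge1+0.02\alpha$, and
$$0<\eta\le\frac2{2\alpha+\sqrt\alpha},\qquad p\ge C'\Big(\mu^2\kappa^2\vee\frac{\mu\log N}{\alpha}\vee\frac\psi\alpha\Big)\frac{r^2\kappa^2}{d},$$
where $C'$ is a sufficiently large constant. (It depends on $C_B$ in their proof as well.) These hypotheses imply (4), because $2/(2+\alpha^{-1/2})<3/4$ for $\alpha\le2$. They imply (5) when $C'\ge2C$, because $\alpha\le2$ and $p\le1$.

Taking $\beta=\lambda=\psi=0$ gives a guarantee for projected ScaledGD. Its logarithmic term is $\mu r\log N$, in place of $\mu r^2\kappa^2\log N$ in Tong et al. (2021).

**Remark 2 (Two steps that are avoided).** The original contraction argument treats a product of three noncommuting positive semidefinite matrices as positive semidefinite. Its last estimate also uses $\|LZ\|_F^2\ge\alpha\|Z\|_L^2$, whereas (1) gives the reverse inequality. Our proof shows that the theorem holds without either step.

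## 4. Conclusions

The convergence of GSGD rests on a linear map with three eigenvalues and one scalar inequality. An optimal alignment is unnecessary, since moving the alignment by an amount proportional to the step size is enough. The graph matrices $L_W$ and $L_H$ enter only through the bounds (1) and the fact that $L^{-1/2}$ does not increase the largest row norm. The argument therefore applies to other preconditioners with these two properties.

## References

Bandeira AS, van Handel R (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44(4):2479–2506.

Bhojanapalli S, Jain P (2014) Universal matrix completion. *Proc. ICML*.

Cai JF, Lu X, You J (2026) Near-optimal nonconvex matrix completion. arXiv:2609.17048.

Chen J, Li X (2019) Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. *J. Mach. Learn. Res.* 20.

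Chen Y, Wainwright MJ (2015) Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees. arXiv:1509.03025.

Dong S, Absil PA, Gallivan KA (2021) Riemannian gradient descent methods for graph-regularized matrix completion. *Linear Algebra Appl.* 623.

Dong S, Gao B, Huang W, Gallivan KA (2022) On the analysis of optimization with fixed-rank matrices: A quotient geometric view. arXiv:2203.06765.

Jain P, Netrapalli P, Sanghavi S (2013) Low-rank matrix completion using alternating minimization. *Proc. STOC*.

Li Z, Huang M (2026) Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.

Mishra B, Adithya Apuroop K, Sepulchre R (2012) A Riemannian geometry for low-rank matrix completion. arXiv:1211.1550.

Rao N, Yu HF, Ravikumar P, Dhillon IS (2015) Collaborative filtering with graph information: Consistency and scalable methods. *Proc. NeurIPS*.

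Tong T, Ma C, Chi Y (2021) Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *J. Mach. Learn. Res.* 22.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4):389–434.

Wang Y, Yang Y, Wang K, Gao S, Liao X (2025) Matrix completion with graph information: A provable nonconvex optimization approach. arXiv:2502.08536. Journal version: *INFORMS J. Comput.*, doi:10.1287/ijoc.2025.1169.

Xu H, Li S, Lin J (2024) Nonconvex deterministic matrix completion by projected gradient descent methods. arXiv:2401.06592.

Zheng Q, Lafferty J (2016) Convergence analysis for rectangular matrix completion using Burer–Monteiro factorization and gradient descent. arXiv:1605.07051.

---

# Supplemental Material

We prove Proposition 1 and Theorems 1–3 in order, and then the two technical lemmas.

## A. Proof of Proposition 1

The problems for $W$ and $H$ are separate. In the variable $L_W^{1/2}W(\widetilde H^\top\widetilde H)^{1/2}$, the first is the Euclidean projection of each row onto the centered ball of radius $B/\sqrt m$. Since $\|y(\widetilde H^\top\widetilde H)^{1/2}\|=\|y\widetilde H^\top\|$ for every row vector $y$, the multipliers are those in (2). The second problem is symmetric. ∎

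## B. Error Coordinates

Multiplying $X_\star$ by $c>0$ multiplies the iterates by $\sqrt c$, and $B$ and $e$ by $c$. We may therefore assume $\sigma_r=1$, so that $\|\Sigma^{-1}\|=1$ and $\|\Sigma\|=\kappa$.

For a pair $F=(W,H)$, define $Z=Z(F)=(Z_W,Z_H)=(F-F_\star)\Sigma^{1/2}$ and
$$\widehat U=W\Sigma^{-1/2}=U+Z_W\Sigma^{-1},\qquad \widehat V=H\Sigma^{-1/2}=V+Z_H\Sigma^{-1}.$$
Then
$$\|\widehat U-U\|\vee\|\widehat V-V\|\le\|Z\|_F\le\|Z\|_L=e(F).\tag{7}$$
Expanding $WH^\top=\widehat U\Sigma\widehat V^\top$ gives
$$E=WH^\top-X_\star=Z_WV^\top+\widehat UZ_H^\top=Z_W\widehat V^\top+UZ_H^\top.\tag{8}$$

**Lemma 2.** *The matrices $L_W^{-1/2}$ and $L_H^{-1/2}$ are stochastic: their entries are nonnegative and their rows sum to 1. Hence left multiplication by either does not increase $\|\cdot\|_{2,\infty}$.*

In particular,
$$\|U\|_{2,\infty}\le\sqrt{\mu r/m},\qquad \|V\|_{2,\infty}\le\sqrt{\mu r/n}.\tag{9}$$
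Since $\|U\|_F^2=r$, this forces $\mu\ge1$.

## C. Proof of Theorem 1

Let $x$ and $x_\star$ be the $i$-th rows of $L_W^{1/2}\widetilde W\Sigma^{1/2}$ and $L_W^{1/2}U\Sigma$. The norm in the first multiplier of (2) is $\|x(\widetilde H\Sigma^{-1/2})^\top J_H\|$. By (1) and (7), it equals $s\|x\|$ for some $s\in[0.99,\,1.01\sqrt\alpha]$, for either choice of $J_H$.

Thus $\mathcal P_B$ replaces $x$ by its nearest point in the centered ball of radius $B/(s\sqrt m)$. Moreover,
$$\|x_\star\|\le\kappa\sqrt{\mu r/m}\le\frac{B}{s\sqrt m}\le\frac{2B}{\sqrt m}.$$
The ball contains $x_\star$, so the new row is no farther from $x_\star$ than $x$ was. The same reasoning applies to $H$, and summing squares over all rows gives $e(F)\le e(\widetilde F)$. The upper bound on the radius and Lemma 2 give (6). ∎

## D. Proof of Theorem 2

Write $e=e(F)\le\epsilon$. By (7) and (8),
$$\|E\|_F\le\|Z_W\|_F+1.01\|Z_H\|_F\le1.5e,$$
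which is the first claim. The contraction takes four steps.

**1. Linearizing the update.** We have $Z(\mathcal T(F))=Z-\eta L\Gamma$, where $\Gamma=(\Gamma_W,\Gamma_H)$ is given by
$$\Gamma_W=(E+D\circ E)\widehat V(\widehat V^\top\widehat V)^{-1},\qquad \Gamma_H=(E+D\circ E)^\top\widehat U(\widehat U^\top\widehat U)^{-1}.$$
We claim that
$$\|\Gamma-\mathcal KZ\|_L\le40\epsilon e,\qquad\text{where }\ \mathcal KZ=(Z_W+UZ_H^\top V,\ Z_H+VZ_W^\top U).\tag{10}$$

By (8),
$$\Gamma_W-Z_W-UZ_H^\top V=UZ_H^\top\big[\widehat V(\widehat V^\top\widehat V)^{-1}-V\big]+(D\circ E)\widehat V(\widehat V^\top\widehat V)^{-1},\tag{11}$$
$$(D\circ E)\widehat V=[D\circ(Z_WV^\top)]V+[D\circ(Z_WV^\top)]Z_H\Sigma^{-1}+[D\circ(\widehat UZ_H^\top)]\widehat V.\tag{12}$$

For any $P\in\mathbb R^{m\times r}$ and $Y,Y'\in\mathbb R^{n\times r}$, row $i$ of $[D\circ(PY^\top)]Y'$ is
$$P_{i:}M_i,\qquad\text{where }\ M_i=Y^\top\operatorname{diag}(D_{i:})Y'=\sum_jD_{ij}Y_{j:}^\top Y'_{j:}.$$
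By Lemma 1(b), the first term of (12) therefore has Frobenius norm at most $\epsilon e$. Also, the matrix with rows $\operatorname{vec}(M_i)$ equals $D$ times the matrix with rows $\operatorname{vec}(Y_{j:}^\top Y'_{j:})$. Hence
$$\big\|[D\circ(PY^\top)]Y'\big\|_F\le\|P\|_{2,\infty}\,\|D\|\,\Big(\sum_j\|Y_{j:}\|^2\|Y'_{j:}\|^2\Big)^{1/2}.\tag{13}$$

By (6) and (9),
$$\|Z_W\|_{2,\infty}\le\frac{3B}{\sqrt m},\quad \|V\|_{2,\infty}\le\frac B{\sqrt n},\quad \|\widehat U\|_{2,\infty}\le\frac{2B}{\sqrt m},\quad \|\widehat V\|_{2,\infty}\le\frac{2B}{\sqrt n}.$$
So (13) and Lemma 1(a) bound the other two terms of (12) by $3\epsilon e$ and $4\epsilon e$.

The singular values $s$ of $\widehat V$ lie within $\epsilon$ of 1. Thus $\|(\widehat V^\top\widehat V)^{-1}\|\le2$, and the bracket in (11) has norm at most $\max_s|s^{-1}-s|+\epsilon\le4\epsilon$. The Frobenius norm of (11) is then at most $4\epsilon e+2\cdot8\epsilon e=20\epsilon e$. The same bound holds for $\Gamma_H$ by symmetry, and (1) gives (10).

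**2. Diagonalizing $\mathcal K$.** Put $S=\frac12(U^\top Z_W-Z_H^\top V)$ and $R=\frac12(U^\top Z_W+Z_H^\top V)$, and define
$$Z_0=(US,\,-VS^\top),\qquad Z_1=\big((I-UU^\top)Z_W,\ (I-VV^\top)Z_H\big),\qquad Z_2=(UR,\,VR^\top).$$
These three pairs are orthogonal in the Frobenius inner product, and
$$Z=Z_0+Z_1+Z_2,\qquad \mathcal KZ=Z_1+2Z_2.\tag{14}$$
In particular $\|\Gamma\|_L\le(2\sqrt2+40\epsilon)e\le3e$. Since $\|\eta L\|\le3/4$, it follows that $e(\mathcal T(F))\le4e$.

**3. Moving the alignment.** The linearized step does not see $Z_0$, so we reduce that component by changing the factorization. Set
$$\eta_0=\frac3{4\alpha},\qquad \theta=\frac\eta{\eta_0}\in(0,1],\qquad Q=I-\theta\,\Sigma^{-1/2}S\Sigma^{-1/2}.$$
Since $\|S\|_F\le e\le\epsilon$, the matrix $Q$ is invertible.

Write $\mathcal T(F)=(\widetilde U\Sigma^{1/2},\widetilde V\Sigma^{1/2})$. Then
$$(\mathcal T(F)\cdot Q)\Sigma^{1/2}=\big(\widetilde U(\Sigma-\theta S),\ \widetilde V\Sigma(I-\theta\Sigma^{-1}S^\top)^{-1}\big).$$
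The identity $(I-A)^{-1}=I+A(I-A)^{-1}$ turns this into
$$Z(\mathcal T(F)\cdot Q)=Z-\eta L\Gamma-\theta\big(\widetilde US,\ -\widetilde VS^\top(I-\theta\Sigma^{-1}S^\top)^{-1}\big).$$

By Step 2 and (7), $\widetilde U$ and $\widetilde V$ are within $4\epsilon$ of $U$ and $V$ in spectral norm. The inverse is within $2\epsilon$ of $I$. So the two members of the last pair differ from those of $Z_0$ by at most $4\epsilon e$ and $7\epsilon e$ in Frobenius norm, and the pair is within $12\epsilon e$ of $Z_0$ in $\|\cdot\|_L$.

By (10) and $\|\eta L\|\le3\theta/4$, replacing $\Gamma$ by $\mathcal KZ$ costs at most $30\theta\epsilon e$. Using (14), we obtain
$$Z(\mathcal T(F)\cdot Q)=(1-\theta)Z+\theta Z^\sharp+\Delta,\qquad \|\Delta\|_L\le42\,\theta\epsilon e,\tag{15}$$
where
$$Z^\sharp=(I-\eta_0L)Z_1+(I-2\eta_0L)Z_2.$$

**4. Combination.** Let $u$ be a unit eigenvector of $L$ with eigenvalue $\ell$. Put $x=\eta_0\ell\le3/4$ and $q(x)=(1-x)^2+(1-2x)^2$. By Cauchy–Schwarz,
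$$\ell\,\|u^\top Z^\sharp\|^2\le\ell\,q(x)\big(\|u^\top Z_1\|^2+\|u^\top Z_2\|^2\big).$$
Next,
$$\tfrac{15}{64}-x\,q(x)=\big(\tfrac34-x\big)\big(5x^2-\tfrac94x+\tfrac5{16}\big)\ge0,\tag{16}$$
because the quadratic has negative discriminant. Hence $\ell q(x)=\frac{4\alpha}3xq(x)\le\frac{5\alpha}{16}$. Summing over an orthonormal eigenbasis of $L$ gives
$$\|Z^\sharp\|_L^2\le\tfrac{5\alpha}{16}\big(\|Z_1\|_F^2+\|Z_2\|_F^2\big)\le\tfrac{5\alpha}{16}e^2.$$

Since $\theta=4\alpha\eta/3\le8\eta/3$, the triangle inequality in (15) yields
$$e(\mathcal T(F)\cdot Q)\le\Big(1-\eta\,\frac{\alpha(4-\sqrt{5\alpha})}3+112\,\eta\epsilon\Big)e.$$
The function $\alpha(4-\sqrt{5\alpha})/3$ is concave and exceeds $0.55$ at both $\alpha=1$ and $\alpha=2$. The right side is therefore at most $(1-\eta/2)e$. ∎

**Remark 3 (The value of $\gamma$).** The original theorem leaves $\gamma$ unspecified, but its proof names the value $0.63+0.35\beta-0.96\beta^2$. Our argument covers this value too. It is below $1/2$ for $\beta\ge0.6$, and below $0.662$ for all $\beta$.

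For $\beta\le0.6$, the original step sizes satisfy $\alpha\eta\le0.72$, so we may take $\eta_0=0.72/\alpha$. Then $x\in[0.45,0.72]$, and (16) is replaced by
$$0.72\cdot0.272-xq(x)=(0.72-x)(5x^2-2.4x+0.272)\ge0.$$
The same computation gives $\gamma=\alpha(1-\sqrt{0.272\alpha})/0.72-112\epsilon$, which exceeds $0.662$ for $\alpha\in[1,1.6]$.

## E. Proof of Theorem 3

Let $M=p^{-1}\mathcal A\mathcal P_\Omega(X_\star)\mathcal B$. By Lemma 1(c), Definition 3 and (5),
$$\|M-X_\star\|\le\|\mathcal A(D\circ X_\star)\mathcal B\|+\|\mathcal AX_\star\mathcal B-X_\star\|\le\frac\epsilon{10\sqrt r}+\frac1{\sqrt{Cr}}\le\frac\epsilon{5\sqrt r}.$$
Write $\widetilde F_0=(W,H)$ and $E=WH^\top-X_\star$. The matrix $WH^\top$ is a best rank-$r$ approximation of $M$, and $E$ has rank at most $2r$. Hence
$$\|E\|_F\le2\sqrt{2r}\,\|M-X_\star\|\le\tfrac{2\sqrt2}5\epsilon.$$

It follows that $(U^\top W)(H^\top V)=\Sigma+U^\top EV$ is invertible, and so is $Q=H^\top V\Sigma^{-1/2}$. In the coordinates of $\widetilde F_0\cdot Q$, this choice gives
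$$Z_H^\top V=\Sigma^{1/2}Q^{-1}H^\top V-\Sigma=0.$$
The two terms of $E=Z_WV^\top+\widehat UZ_H^\top$ are thus orthogonal, so
$$\|E\|_F^2=\|Z_W\|_F^2+\|\widehat UZ_H^\top\|_F^2.$$
In particular $\|Z_W\|_F\le\epsilon$, and all singular values of $\widehat U$ are at least $0.99$. Therefore $\|Z\|_F\le\|E\|_F/0.99$, and (1) gives $e(\widetilde F_0\cdot Q)\le0.8\epsilon/0.99\le\epsilon$. ∎

## Proofs of Technical Lemmas

**Proof of Lemma 1.** We use two general inequalities, each valid for all $t\ge0$.

- *Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).* Let $Y\in\mathbb R^{m\times n}$ have independent centered entries with $|Y_{ij}|\le b$. Suppose the variances in each row and each column sum to at most $v$. Then, for an absolute constant $c$,
$$\mathbb P\big(\|Y\|\ge5\sqrt v+t\big)\le(m+n)\exp\big(-t^2/(cb^2)\big).$$

- *Matrix Bernstein (Tropp 2012, Theorem 1.4, applied with both signs).* Let $Y_j$ be independent centered symmetric $r\times r$ matrices with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le v$. Then
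$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

The entries of $D$ are independent and centered, with $|D_{ij}|\le1/p$ and $\mathbb ED_{ij}^2\le1/p$.

Suppose that a fixed matrix $X$ has row and column norms at most $a\sqrt{\nu/d}$ and entries at most $a\nu/d$ in absolute value, where $\nu\log N\le pd$. By the first inequality, with probability at least $1-2N^{-10}$,
$$\|D\circ X\|\lesssim a\sqrt{\frac\nu{pd}}+\frac{a\nu\sqrt{\log N}}{pd}\le2a\sqrt{\frac\nu{pd}}.$$
Apply this to the all-ones matrix with $(a,\nu)=(\sqrt{mn},1)$. By (9), it also applies to $X_\star$ with $(a,\nu)=(\kappa,\mu r)$. Since $pd\ge C\mu^2r^2\kappa^4$ and $B^2\le2C_B^2\mu r\kappa^2$, we get
$$\frac{B^2\|D\|}{\sqrt{mn}}\lesssim\frac{C_B^2}{\sqrt C},\qquad \sqrt r\,\|D\circ X_\star\|\lesssim\frac1{\sqrt C}.$$
This proves (a) and (c) when $C/C_B^4$ is large.

For (b), fix $i$ and take $Y_j=D_{ij}V_{j:}^\top V_{j:}$. By (9) and $\sum_jV_{j:}^\top V_{j:}=I$, Bernstein's inequality applies with
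$$b=v=\frac{\mu r}{pd}\le\frac1{C\log N}.$$
At $t=\epsilon$, the failure probability is at most $2rN^{-3C\epsilon^2/8}$. Columns are treated in the same way. For large $C$, the union over all $m+n$ rows and columns has probability at most $N^{-10}$. ∎

**Proof of Lemma 2.** Let $P$ be symmetric and stochastic, and let $s\ge0$ and $a>0$. The binomial series
$$\big((1+s)I-sP\big)^{-a}=(1+s)^{-a}\sum_{k\ge0}\binom{a+k-1}{k}\Big(\frac s{1+s}\Big)^kP^k$$
is a convex combination of powers of $P$, so it is stochastic.

First take $a=1$ and $P=I-\lambda\widetilde L_W/s$, with $s$ larger than every diagonal entry of $\lambda\widetilde L_W$. This shows that $\mathcal A$ is stochastic. Then take $a=1/2$, $P=\mathcal A$ and $s=\beta$, which shows that $L_W^{-1/2}$ is stochastic. The argument for $L_H^{-1/2}$ is identical. The claim about row norms follows from convexity of the Euclidean norm. ∎
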